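# Convex Coordinates at Sharp Minima in ℝⁿ and a Generic Morse Lemma for Semialgebraic Convex Composite Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be convex and continuous, and let $f$ be a $C^{1,1}$ map on $\mathbb R^n$. We prove that, near any sharp minimum on a convex set, minimizing $g\circ f$ becomes a strongly convex problem after a $C^{1,1}$ change of variables. For $n\ge2$, no weaker growth condition guarantees this, and $C^2$ coordinates do not exist in general. For semialgebraic data and almost every linear perturbation, we obtain a Morse lemma at all stationary points, and convex coordinates at all constrained local minima satisfying a Mangasarian–Fromovitz condition. In the sharp and in the generic case, a coercive unconstrained problem has global convex coordinates exactly when it has only one stationary point. The local results are applied to scalarizations in vector optimization.

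**Keywords.** Convex composite function; Sharp minimum; Morse lemma; Hidden convexity; Strict efficiency.

**2020 Mathematics Subject Classification.** 49J52, 90C26, 90C29.

## 1. Introduction

Scalarizing a vector optimization problem

$$\min\nolimits_K f(w),\quad w\in A\subseteq X, \tag{1.1}$$

usually leads to a convex composite function $g\circ f$. For continuous $g$ and convex $A$, Hamann [9, Theorem 2.2] showed that $g\circ f$ has a sharp minimum on $A$ at $x$ if and only if

$$0\in\operatorname{int}\big(\partial g(f(x))\circ f'(x)+N(A,x)\big). \tag{1.2}$$

This is the condition one would write down for a convex problem. We show that, if $X=\mathbb R^n$ and $f'$ is locally Lipschitz, the problem is in fact locally a convex one, written in unsuitable coordinates (Theorem 2.1). No second-order condition, rank condition or special structure of $g$ is needed. In Hilbert spaces, we prove the same after an exponential rescaling of the values (Theorem 2.2). For $n\ge 2$ and $A=\mathbb R^n$, sharpness is exactly the growth condition which forces convex coordinates (Theorem 2.3).

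A typical minimum is sharp in some directions and smooth in the others. For generic linear perturbations of semialgebraic data, we prove a normal form which combines the sharp case with the classical Morse lemma (Theorem 3.1). It extends to local minima under qualified nonlinear constraints, including semidefinite ones (Theorem 3.2), and it has a global counterpart (Theorem 3.3).

Morse lemmas for piecewise smooth functions are known up to homeomorphisms [10]. Generic semialgebraic minimizers are known to satisfy quadratic growth and strict complementarity, and to lie on active manifolds in the sense of Lewis [12]; see [1, 4, 6]. These results describe the function along the manifold and its first-order behaviour nearby, but do not give convexity on a neighborhood. Rockafellar [15] obtains a local reduction to convex optimization by augmenting the Lagrangian, whereas here only the variables are changed. For the local structure of sets of positive reach see [14], and for smooth Polyak–Łojasiewicz functions see [3]. Convexity after a change of variables is the standing assumption of the algorithmic theory in [7].

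Throughout, $X$ is a real Hilbert space, and $X=\mathbb R^n$ unless stated otherwise. $B(x,r)$ is an open ball, $d_A$ the distance function, $\sigma_C$ the support function, $N(A,x)$ the normal cone and $K^*$ the dual cone. A map is $C^{1,1}$ if its derivative is locally Lipschitz. A function $F$ is *strongly convex* if $F-\mu\|\cdot\|^2$ is convex for some $\mu>0$.

A real function $\varphi$ on an open set is *weakly convex* if, near each point, $\varphi+\rho\|\cdot\|^2$ is convex and continuous for some $\rho\ge0$. We put $\partial\varphi(w):=\partial(\varphi+\rho\|\cdot\|^2)(w)-2\rho w$ and call $w$ *stationary* if $0\in\partial\varphi(w)$. The following facts are standard; see [2, 16].

- If $f$ is a $C^{1,1}$ map into a normed space and $g$ is convex and continuous at $f(x)$, then $g\circ f$ is weakly convex near $x$. Conversely, every weakly convex function is locally of this form, with $f(w)=(w,\|w\|^2)$.
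- Weakly convex functions are locally Lipschitz, and $\partial\varphi$ is locally bounded with closed graph and nonempty convex values.
- The class is stable under sums, finite maxima and composition with $C^{1,1}$ maps $\Phi$, and $\partial(\varphi\circ\Phi)(u)=\Phi'(u)^*\partial\varphi(\Phi(u))$.

We therefore state the results for weakly convex functions. If $q$ is a continuous quadratic form and $\varphi+q$ is convex, then

$$\varphi(w')\ge\varphi(w)+\langle v,w'-w\rangle-q(w'-w)\quad\text{for } v\in\partial\varphi(w). \tag{1.3}$$

## 2. Convex coordinates at sharp minima

A one-dimensional example shows which coordinates can be expected. The function $\varphi(w)=|w|-w^2$ is not convex near $0$, but

$$\varphi(u+2u|u|)=|u|+u^2-4|u|^3-4u^4$$

is. No $C^2$ substitution $\Phi$ with $\Phi(0)=0\neq\Phi'(0)$ achieves this, even for $\varphi(w)-vw$ with $|v|<1$. Indeed, the one-sided second derivatives at $0$ would give both

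$$(1-v)\Phi''(0)\ge2\Phi'(0)^2\quad\text{and}\quad-(1+v)\Phi''(0)\ge2\Phi'(0)^2 .$$

**Definition 2.1.** Let $x\in A\subseteq X$.

1.) $\varphi$ has a **sharp minimum** on $A$ at $x$ if there is $a>0$ with $\varphi(w)\ge\varphi(x)+a\|w-x\|$ for all $w\in A$ near $x$.

2.) A **chart** at $x$ is a bijection $\Phi$ from a ball $B(0,r)$ onto an open neighborhood of $x=\Phi(0)$ such that $\Phi$ and $\Phi^{-1}$ are $C^{1,1}$.

3.) The pair $(\varphi,A)$ is **(strongly) convex in the chart** $\Phi$ if $\Phi^{-1}(A)$ is convex and $\varphi\circ\Phi$ is (strongly) convex on it. We omit $A$ if $A=X$.

Domains of charts will be shrunk without comment. A *minorant of $F$ at $u$* is a function $m$ with $m\le F$ near $u$ and $m(u)=F(u)$.

**Lemma 2.1.** *Let $F$ be continuous on an open convex subset of a Hilbert space, $E$ a proper closed subspace and $q$ a continuous quadratic form. Suppose that $F$ has at every $u$ a minorant $m$ which is differentiable at $u$. For $u\notin E$, suppose also that $m$ is $C^2$ near $u$ and $m''(u)(h,h)+2q(h)\ge0$ for all $h$. Then $F+q$ is convex.*

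*Proof.* We may assume $q=0$. On a segment which misses $E$, the difference of $F+\varepsilon\|\cdot\|^2$ and an affine function has no interior local maximum if $\varepsilon>0$. Hence $F$ is convex on such segments. A line not contained in $E$ meets $E$ at most once. At that point, the minorant shows that the left derivative of $F$ does not exceed the right one. So $F$ is convex along the line. Lines in $E$ are covered by continuity. ☐

If $\varphi+q$ is convex and $v\in\partial\varphi(\Phi(u))$, then substituting $w=\Phi(u)$ and $w'=\Phi(u')$ in (1.3) gives a minorant $m$ of $\varphi\circ\Phi$ at $u$. If $\Phi$ is $C^2$ near $u$, it satisfies

$$m''(u)(h,h)=\langle v,\Phi''(u)(h,h)\rangle-2q(\Phi'(u)h). \tag{2.1}$$

Now let $p$ be sublinear, and positive and $C^2$ outside $0$. We call such a function a *smooth gauge* and put

$$T_p(y):=\frac{y}{1-p(y)},\qquad \mathcal B_p(y,v;h):=\langle v,y\rangle\,p''(y)(h,h)+2\langle v,h\rangle\,p'(y)h .$$

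The inverse of $T_p$ is $y/(1+p(y))$. Both maps have derivative $I+O(\|y\|)$ and bounded second derivative for small $y\ne0$. Thus $T_p$ is a chart at $0$. The expression $\mathcal B_p$ is positively homogeneous of degree $0$ in $y$, and with $\kappa=1/(1-p(y))$ we have

$$\langle v,T_p''(y)(h,h)\rangle=\kappa^2\mathcal B_p(y,v;h)+2\kappa^3\langle v,y\rangle\,(p'(y)h)^2. \tag{2.2}$$

The key step is to choose $p$ so that $\mathcal B_p$ is positive for all relevant subgradients at once. We use a one-sided version of the support function of an $L_s$-centroid body (compare [13]).

**Lemma 2.2.** *Let $C\subseteq\mathbb R^k$ be compact and convex with $0\in\operatorname{int}C$. There is a smooth gauge $p$ such that $\mathcal B_p(y,v;h)>0$ whenever $y\neq0$, $h\ne0$, $v\in C$ and $\langle v,y\rangle=\sigma_C(y)$.*

*Proof.* Put $N:=2^{1+k/2}+1$, $s:=N^2+1$ and

$$p(y):=\Big(\int_C\langle c,y\rangle_+^s\,dc\Big)^{1/s}.$$

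This is a smooth gauge, by Minkowski's inequality and because $s>3$. Fix $y,v,h$ as in the statement and let $\gamma:=\langle v,y\rangle>0$. Write $h=\alpha y+\xi$ with $p'(y)\xi=0$.

Let $\nu$ be the probability measure on $C$ with density proportional to $\langle c,y\rangle_+^{s-2}$, and let $\tau:=(\int\langle c,\xi\rangle^2d\nu)^{1/2}$. Note that $\tau>0$ if $\xi\ne0$. Since $p''(y)y=0$ and $\langle c,y\rangle\le\gamma$ on $C$,

$$p''(y)(h,h)=(s-1)\,p(y)\,\frac{\int_C\langle c,y\rangle_+^{s-2}\langle c,\xi\rangle^2dc}{\int_C\langle c,y\rangle_+^s\,dc}\ge\frac{N^2\tau^2p(y)}{\gamma^2}.$$

The map $c\mapsto c':=(c+v)/2$ sends $C$ into $C$, has Jacobian $2^{-k}$ and does not decrease the density of $\nu$. Hence $\int\langle c',\xi\rangle^2d\nu(c)\le2^k\tau^2$. From $v=2c'-c$ we get $|\langle v,\xi\rangle|\le N\tau$. Using $p'(y)h=\alpha p(y)$, we conclude that

$$\mathcal B_p(y,v;h)\ge\frac{p(y)}\gamma\Big((N\tau-|\alpha|\gamma)^2+\alpha^2\gamma^2\Big)>0. \qquad ☐$$

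For use in Section 3, we allow additional variables $z$. Points of $\mathbb R^k\times\mathbb R^{n-k}$ are written as $(y,z)$, and vectors as $v=(v^y,v^z)$.

**Proposition 2.1.** *Let $\varphi$ be defined near $0$, let $\mu>0$, and suppose that*

(a) *$\varphi+\rho\|y\|^2-\mu\|z\|^2$ is convex near $0$ for some $\rho\geq0$;*

(b) *$0$ is an interior point of $C:=\{v^y\mid v\in\partial\varphi(0)\}$;*

(c) *for every $v\in\partial\varphi(0)$, the distance from $v$ to $\partial\varphi(0,z)$ tends to $0$ as $z\to0$.*

*Then there is a smooth gauge $p$ such that, for $\Phi(y,z):=(T_p(y),z)$, the function $\varphi\circ\Phi-\mu\|\cdot\|^2$ is convex near $0$.*

*Proof.* We may assume $k\ge1$. Let $p_0$ be given by Lemma 2.2. Suppose that $(y_j,z_j)\to0$, $y_j\neq 0$, $y_j/\|y_j\|\to\hat y$, and that $v_j\in\partial\varphi(y_j,z_j)$ converges to $v$. Then $v^y\in C$. Given $\bar v\in\partial\varphi(0)$, choose $\bar v_j\in\partial\varphi(0,z_j)$ converging to $\bar v$. Adding two instances of (1.3) yields

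$$\langle v_j^y-\bar v_j^y,y_j\rangle\ge-2\rho\|y_j\|^2 .$$

Therefore $\langle v^y,\hat y\rangle=\sigma_C(\hat y)>0$. By compactness and Lemma 2.2, there is $b>0$ such that

$$\langle v^y,y\rangle\ge0,\qquad \mathcal B_{p_0}(y,v^y;h^y)\ge b\|h^y\|^2$$

for all $(y,z)$ near $0$ with $y\ne0$, all $v\in\partial\varphi(y,z)$ and all $h^y$.

Put $p:=Mp_0$ with $Mb\ge8\rho+2\mu$. Near $0$, we have $\|T_p'\|\le2$, and $T_p(y)$ is a positive multiple of $y$. For $y\ne0$, formulas (2.1) and (2.2) thus give

$$m''(u)(h,h)\ge(Mb-8\rho)\|h^y\|^2+2\mu\|h^z\|^2\ge2\mu\|h\|^2 .$$

Apply Lemma 2.1 with $E=\{y=0\}$. ☐

**Theorem 2.1.** *Let $A\subseteq\mathbb R^n$ be convex, and let a weakly convex function $\varphi$ have a sharp minimum on $A$ at $x$. Then $(\varphi,A)$ is strongly convex in a chart*

$$\Phi(u)=x+\frac u{1-p(u)}$$

*with a smooth gauge $p$. In particular, this holds for $\varphi=g\circ f$ if $f$ is $C^{1,1}$, $g$ is convex and continuous at $f(x)$, and (1.2) is satisfied.*

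*Proof.* Let $x=0$. A point $u$ lies in $\Phi^{-1}(A)$ if and only if $u\in(1-p(u))A$. The function $1-p$ is concave, and for $0\le s\le t$ we have $sA+tA=(s+t)A$ and $sA\subseteq tA$. Hence $\Phi^{-1}(A)$ is convex for every smooth gauge $p$.

Let $L$ be a local Lipschitz constant of $\varphi$ and $a$ the constant of sharpness. The weakly convex function $\tilde\varphi:=\varphi+(L+a)d_A$ agrees with $\varphi$ on $A$. If $w$ is small and $\bar w$ is its projection onto $\operatorname{cl}A$, then

$$\tilde\varphi(w)\ge\varphi(\bar w)+a\|w-\bar w\|\ge\varphi(0)+a\|w\| .$$

So $B(0,a)\subseteq\partial\tilde\varphi(0)$, and Proposition 2.1 applies to $\tilde\varphi$ with $k=n$. ☐

If the values may be rescaled, a multiple of the norm serves as gauge in any dimension.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, but in an arbitrary Hilbert space, there are $M,N>0$ such that $(e^{N\varphi},A)$ is strongly convex in the chart $\Phi(u)=x+u/(1-M\|u\|)$.*

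*Proof.* By the previous proof, we may assume $A=X$, $x=0$ and $\varphi(0)=0$. Let $\varphi+\rho\|\cdot\|^2$ be convex near $0$. By sharpness and (1.3), there are $b,L>0$ such that $\langle v,w\rangle\ge b\|w\|$ and $\|v\|\le L$ for small $w$ and $v\in\partial\varphi(w)$.

For small $u\ne0$, let $\hat u:=u/\|u\|$ and $v\in\partial\varphi(\Phi(u))$. Write $h=\alpha\hat u+\xi$ with $\xi\perp u$, and put $\beta:=\langle v,h\rangle$. Since $b|\alpha|\le|\beta|+L\|\xi\|$, there is $c>0$, depending only on $b$ and $L$, with $b\|\xi\|^2+\beta^2\ge2c\|h\|^2$. Consequently,

$$\mathcal B_{\|\cdot\|}(u,v;h)=\langle v,\hat u\rangle\|\xi\|^2+2\alpha\beta\ge c\|h\|^2-(1+1/c)\beta^2 .$$

Choose $M:=(2\rho+2)/c$ and $N:=M(1+1/c)$. The minorant from (2.1) satisfies

$$m''(u)(h,h)+N(m'(u)h)^2=M\mathcal B_{\|\cdot\|}(u,v;h)+N\beta^2-2\rho\|h\|^2+O(\|u\|)\|h\|^2\ge\|h\|^2$$

for small $u$. As $m(u)\ge0$, the minorant $e^{Nm}$ of $e^{N\varphi\circ\Phi}$ has second derivative at least $N\|h\|^2$ at $u$. Lemma 2.1 with $E=\{0\}$ completes the proof. ☐

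Sharpness cannot be replaced by any weaker growth condition.

**Theorem 2.3.** *Let $n\ge2$, and let $x\in\mathbb R^n$ be a local minimizer of a weakly convex function $\varphi$. The following statements are equivalent:*

1.) *$\varphi$ has a sharp minimum at $x$.*

2.) *Every weakly convex $\psi$ with $\psi\ge\varphi$ near $x$ and $\psi(x)=\varphi(x)$ is convex in some chart at $x$.*

*Proof.* Sharpness passes from $\varphi$ to $\psi$, so 1.) implies 2.) by Theorem 2.1.

Suppose that 1.) fails, and let $x=0$, $\varphi(0)=0$. Near $0$, let $\varphi$ be $L$-Lipschitz with $L>0$, and let $\varphi+\rho\|\cdot\|^2$ be convex. By (1.3), the directional derivative of $\varphi$ at $0$ vanishes in some nonzero direction. So there are orthogonal coordinates $(s,y)\in\mathbb R\times\mathbb R^{n-1}$ with $\varphi(s,0)=o(s)$ as $s\downarrow0$. Put

$$\omega(s):=\varphi(s,0)+(\rho+1)s^2,\qquad\psi(s,y):=\max\{2L\|y\|-s^2,\ 2\omega(s)\}.$$

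Then $\omega$ is convex and nonnegative, $\psi$ is weakly convex and $\psi(0)=0$. Averaging the two terms of the maximum shows $\psi\ge\varphi$.

For small $\ell>0$, let $t:=2\omega(\ell)=o(\ell)$ and $S:=\{\psi\le t\}$. The part of $S$ over $0\le s\le\ell$ is given by

$$\|y\|\le r(s):=\frac{t+s^2}{2L}.$$

Since $r(\ell)=o(\ell)$, the set $S$ contains, for $i=1,3$, the ball with center $w_i:=(i\ell/4,0)$ and radius

$$R_i:=r\big(i\ell/4-r(\ell)\big)=r(i\ell/4)-o(\ell^2).$$

Assume that $\psi$ is convex in a chart $\Phi$. After a linear substitution, $\Phi'(0)=I$. On $B(0,2\ell)$, the maps $\Phi$ and $\Phi^{-1}$ are then $(1+O(\ell))$-Lipschitz and differ from the identity by $O(\ell^2)$. The convex set $\Phi^{-1}(S)$ contains balls of radii $(1-O(\ell))R_i$ about the points $\Phi^{-1}(w_i)$, hence also the average of these balls.

Applying $\Phi$, we find in $S$ a ball of radius $(1-O(\ell))(R_1+R_3)/2$ whose center has first coordinate $\ell/2+O(\ell^2)$. As $\ell R_i=o(\ell^2)$, it follows that

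$$\tfrac12\big(r(\ell/4)+r(3\ell/4)\big)\le r(\ell/2)+o(\ell^2).$$

This means $\ell^2/16\le o(\ell^2)$, a contradiction. ☐

## 3. Convex coordinates for generic problems

Let $U\subseteq\mathbb R^n$ be open and semialgebraic, and write $\varphi_v:=\varphi-\langle v,\cdot\rangle$. We use the stratification theorem [5, 4.8] in the following form. Given finitely many semialgebraic subsets of $\mathbb R^n\times\mathbb R^n$ and of $\mathbb R^n$, both spaces have finite partitions into semialgebraic $C^5$ submanifolds (strata) such that:

- each given set is a union of strata;
- the projection $(w,v)\mapsto w$ maps each stratum submersively onto a stratum;
- Whitney's condition (a) holds: if points of one stratum converge to a point of a stratum $S$, then every limit of their tangent spaces contains the tangent space of $S$ at that point.

Parts 1.) and 3.) of the next lemma are essentially known [1, 6]. Part 2.) supplies the second-order information off the manifold that Proposition 2.1 requires.

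**Lemma 3.1.** *Let finitely many semialgebraic weakly convex functions on $U$ and finitely many semialgebraic subsets of $U$ be given. There are a semialgebraic null set $\mathcal N\subseteq\mathbb R^n$ and a finite partition of $U$ into $C^5$ manifolds, compatible with the given sets, on each of which the given functions are $C^5$, with the following properties.*

*Let $\mathcal M$ be one of the manifolds and $\Psi$ a $C^3$ chart at $x\in\mathcal M$ with $\Psi^{-1}(\mathcal M)=\{y=0\}$. For a given function $\varphi$ and $\bar v\in\mathbb R^n$, put*

$$\psi:=\varphi_{\bar v}\circ\Psi,\qquad\psi_0:=\psi(0,\cdot),\qquad Q(z):=\tfrac12\psi_0''(0)(z,z).$$

1.) *Every $v\in\partial\psi(0,z)$ satisfies $v^z=\nabla\psi_0(z)$, and $\psi$ satisfies condition* (c).

2.) *For every $\varepsilon>0$ there is $\rho>0$ such that $\psi-Q(z)+\varepsilon\|z\|^2+\rho\|y\|^2$ is convex near $0$.*

3.) *If $\bar v\in\partial\varphi(x)\setminus\mathcal N$, then $Q$ is nondegenerate, and $(\eta,\nabla\psi_0(z))\in\partial\psi(0,z)$ for all small $\eta$ and $z$.*

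*Proof.* The graph of each $\partial\varphi$ is semialgebraic. Its dimension is at most $n$, since $(w,v)\mapsto v+\lambda w$ is injective on its part over a small ball if $\lambda$ is large. Stratify compatibly with these graphs, with $U$ and with the given sets. Let $\mathcal N$ be the set of critical values of $(w,v)\mapsto v$ on the strata contained in the graphs. It is semialgebraic, and null by Sard's theorem.

1.) Through every point of the graph over $\mathcal M$, the submersion property provides a local $C^5$ selection $v(w)\in\partial\varphi(w)$, $w\in\mathcal M$. This gives (c). Applying (1.3) in both directions, we obtain

$$\varphi(w')-\varphi(w)=\langle v(w),w'-w\rangle+O(\|w'-w\|^2)\quad\text{on }\mathcal M.$$

So the differential of $\varphi|_{\mathcal M}$ is the tangential part of $v(w)$. This proves that $\varphi|_{\mathcal M}$ is $C^5$, and it gives the formula for $v^z$. In particular, over an open stratum, the only stratum in the graph of $\partial\varphi$ is the graph of $\nabla\varphi$.

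For the rest of the proof, we transfer the strata to the graph of $\partial\psi$ by means of the $C^2$ diffeomorphism

$$(u,v)\mapsto\big(\Psi(u),\ \bar v+(\Psi'(u)^*)^{-1}v\big).$$

Whitney's condition and the submersion property are preserved. By 1.), the strata of the graph over $\{y=0\}$ lie in the $n$-dimensional manifold

$$\Lambda:=\big\{\big((0,z),(\eta,\nabla\psi_0(z))\big)\big\}.$$

2.) Let $O$ be the preimage under $\Psi$ of the union of the open strata. It is open and of full measure. The singular part of the distributional Hessian of a weakly convex function is positive semidefinite. It therefore suffices to check the Hessian on $O$.

If the assertion fails, there are $u_j\in O$ with $u_j\to0$ and unit vectors $h_j$ such that $H_j:=\nabla^2\psi(u_j)$ satisfies

$$\langle H_jh_j,h_j\rangle<2Q(h_j^z)-2\varepsilon\|h_j^z\|^2-j\|h_j^y\|^2. \tag{3.1}$$

By weak convexity, $H_j+\rho_0I$ is positive semidefinite for a fixed $\rho_0$. Hence $h_j^y\to0$. Passing to a subsequence, we may assume that $h_j\to h=(0,\zeta)$ with $\|\zeta\|=1$. We may also assume that the points $(u_j,\nabla\psi(u_j))$ lie in one stratum and converge to a point $(0,v)$ of a stratum $S\subseteq\Lambda$, and that the tangent spaces at these points converge. These tangent spaces are the graphs of the $H_j$.

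By the submersion property, $S$ has at $(0,v)$ a tangent vector $(h,\xi)$. Since $S\subseteq\Lambda$, we have $\langle\xi,h\rangle=2Q(\zeta)$. Whitney's condition provides $k_j\to h$ with $H_jk_j\to\xi$. Therefore

$$\langle H_jh_j,h_j\rangle\ge\langle H_jk_j,k_j\rangle+2\langle H_jk_j,h_j-k_j\rangle-\rho_0\|h_j-k_j\|^2\longrightarrow2Q(\zeta),$$

which contradicts (3.1).

3.) Since $\bar v\notin\mathcal N$, the stratum through $(0,0)$ has dimension $n$, and its tangent space there contains no nonzero vector $(h,0)$. The stratum is thus open in $\Lambda$, which gives the second assertion. Its tangent space contains all vectors $((0,\zeta),(0,\nabla^2\psi_0(0)\zeta))$, so $Q$ is nondegenerate. ☐

**Theorem 3.1.** *Let $\varphi$ be semialgebraic and weakly convex on $U$. For all $v$ outside a semialgebraic null set, every stationary point $x$ of $\varphi_v$ has the following property. For each $\varepsilon\in(0,1]$ there are $a>0$ and a chart $\Phi$ at $x$, with variables $y$ and $z=(z_+,z_-)$, such that*

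$$\varphi_v(\Phi(y,z))=\varphi_v(x)+\|z_+\|^2-\|z_-\|^2+R(y,z),$$

*where $R(0,z)=0$, $R(y,z)\ge a\|y\|$, and $R+\varepsilon\|z\|^2$ is strongly convex. If $x$ is a local minimizer, then $\varphi_v$ is strongly convex in this chart.*

*Proof.* Apply Lemma 3.1 and let $v\notin\mathcal N$. By parts 1.) and 3.), $x$ is a nondegenerate critical point of the $C^5$ function $\varphi_v|_{\mathcal M}$. The classical Morse lemma [11, Chapter VII] gives $C^3$ coordinates on $\mathcal M$, which we extend to a chart $\Psi$, such that

$$\psi_0(z)-\psi_0(0)=Q(z)=\|z_+\|^2-\|z_-\|^2 .$$

Put $R_0:=\psi-\psi(0)-Q$. Then $R_0(0,z)=0$, and part 3.) together with (1.3) yields $R_0\ge a\|y\|$ near $0$ for some $a>0$. By Lemma 3.1, the function $R_0+\varepsilon\|z\|^2$ satisfies (a), (b) and (c) with $\mu=\varepsilon/2$.

Take $p$ from Proposition 2.1 and put $\Phi(y,z):=\Psi(T_p(y),z)$ and $R(y,z):=R_0(T_p(y),z)$. As $\|T_p(y)\|\ge\|y\|$, all stated properties of $R$ hold. At a local minimizer the variables $z_-$ are absent, which gives the last assertion. ☐

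The exceptional set cannot be omitted. For $\varphi=\|\cdot\|^2$, the function $\psi$ in the proof of Theorem 2.3 is semialgebraic and grows quadratically, but it is convex in no chart at $0$. Moreover, by the example opening Section 2, $C^2$ charts may fail to exist for an open set of $v$.

Next, consider feasible sets

$$A=\{w\in U\mid c(w)\le0,\ G(w)=0\}, \tag{3.2}$$

where $c$ is weakly convex, $G:U\to\mathbb R^l$ is $C^\infty$, and both are semialgebraic. Since $c$ may be a finite maximum or a largest eigenvalue, this includes polynomial inequalities and polynomial matrix inequalities.

We call $x\in A$ **qualified** if $G'(x)$ is surjective and, in case $c(x)=0$, there is $e\in\ker G'(x)$ with $\langle\xi,e\rangle>0$ for all $\xi\in\partial c(x)$. This is the Mangasarian–Fromovitz condition.

**Theorem 3.2.** *Let $\varphi$ be semialgebraic and weakly convex on $U$, and let $A$ be as in (3.2). For almost every $v\in\mathbb R^n$, the pair $(\varphi_v,A)$ is strongly convex in a chart at each qualified local minimizer of $\varphi_v$ on $A$.*

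*Proof.* For each $L\in\mathbb N$, apply Lemma 3.1 to the functions $c$ and

$$\varphi^L:=\varphi+L\big(\max\{c,0\}+\|G\|\big)$$

and to the sets $Z:=\{G=0\}$ and $\{c=0\}$. Let $v$ lie outside the union of the resulting null sets, and let $x$ be a qualified local minimizer.

In coordinates in which $G$ is a linear projection, one reaches $A$ from a point near $x$ by projecting onto $Z$ and then, if necessary, moving in the direction $-e$. Along this direction $c$ decreases at a linear rate. Hence $d_A\le\text{const}\cdot(\max\{c,0\}+\|G\|)$ near $x$. For a sufficiently large $L$, which we fix, $x$ is therefore an unconstrained local minimizer of $\varphi^L_v$. This function equals $\varphi_v$ on $A$.

The stratum $\mathcal M$ through $x$ lies in $Z$. Choose a $C^3$ chart in which $\mathcal M=\{y=0\}$ and $Z$ is given by the vanishing of some components of $y$. Let $\psi$ denote $\varphi_v^L$ in this chart. Its form $Q$ is nondegenerate and positive semidefinite, hence positive definite. By Lemma 3.1, $\psi$ satisfies (a), (b) and (c) for some $\mu>0$. By the chain rule, so does its restriction to $Z$.

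From now on we work in $Z$, and extend charts of $Z$ by the identity in the remaining variables. If $c(x)<0$, Proposition 2.1 completes the proof.

Let $c(x)=0$, and keep the name $c$ in the new coordinates. Then $c(0,z)=0$, and all subgradients of $c$ at points $(0,z)$ have zero $z$-component. Hence there are a vector $e=(e^y,0)$ and $\lambda>0$ with

$$\langle\xi,e\rangle>1\ \text{ for }\xi\in\partial c(0),\qquad|\langle\xi,e\rangle|<\lambda\ \text{ for }\xi\in\partial\psi(0). \tag{3.3}$$

These inequalities persist for subgradients at nearby points. Fix $\varepsilon:=\mu/(8\lambda)$. We make three substitutions.

*Step 1.* By Lemma 3.1, $c+\varepsilon\|z\|^2+\rho\|y\|^2$ is convex near $0$ for some $\rho$. Let $\Gamma(u):=u+2\rho\|y\|^2e$. Near $0$ we have $\|(\Gamma'(u)h)^y\|^2\le2\|h^y\|^2$ and $(\Gamma'(u)h)^z=h^z$. By (2.1) and (3.3), $c\circ\Gamma$ has minorants with $m''(u)(h,h)\ge-2\varepsilon\|h^z\|^2$.

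The same computation and Lemma 2.1 show that $\psi\circ\Gamma$ satisfies (a) with the same $\mu$ and a larger $\rho$. On $\{y=0\}$ we have $\Gamma(u)=u$ and $\Gamma'(u)=I$, so (b), (c) and (3.3) are unaffected. We may thus assume that $c+\varepsilon\|z\|^2$ is convex.

*Step 2.* Proposition 2.1 gives $\Phi(y,z)=(T_p(y),z)$ such that $\psi_1-\mu\|\cdot\|^2$ is convex, where $\psi_1:=\psi\circ\Phi$. The constraint becomes $c_1\le0$, where

$$c_1(y,z):=(1-p(y))\,c(\Phi(y,z)).$$

Fix $u=(y,z)$ and $\xi\in\partial c(\Phi(u))$, and put

$$\ell(z'):=c(\Phi(u))-\langle\xi^y,T_p(y)\rangle+\langle\xi^z,z'-z\rangle-\varepsilon\|z'-z\|^2 .$$

By (1.3), $c(y',z')\ge\langle\xi^y,y'\rangle+\ell(z')$. In particular, $\ell(z)\le c(0,z)=0$, and

$$m(y',z'):=\langle\xi^y,y'\rangle+(1-p(y'))\,\ell(z')$$

is a minorant of $c_1$ at $u$. If $y=0$, then $\ell(z')=-\varepsilon\|z'-z\|^2$, so $m$ is differentiable at $u$. If $y\ne0$, then

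$$m''(u)(h,h)=-\ell(z)\,p''(y)(h^y,h^y)-2\,(p'(y)h^y)\langle\xi^z,h^z\rangle-2\varepsilon(1-p(y))\|h^z\|^2 .$$

The first term is nonnegative, $p'$ is bounded, and $\xi^z\to0$ as $u\to0$. So this expression is at least $-4\varepsilon\|h\|^2$ near $0$, and $c_1+2\varepsilon\|\cdot\|^2$ is convex by Lemma 2.1. Since $c_1-c$ and $\psi_1-\psi$ are $O(\|u\|^2)$, (3.3) holds for $c_1$ and $\psi_1$.

*Step 3.* Let $\Delta(u):=u+4\varepsilon\|u\|^2e$. Near $0$ we have $\frac34\|h\|^2\le\|\Delta'(u)h\|^2\le2\|h\|^2$. By (2.1), the functions $c_1\circ\Delta$ and $\psi_1\circ\Delta$ have minorants whose second derivatives are at least

$$8\varepsilon\|h\|^2-4\varepsilon\|\Delta'(u)h\|^2\ge0\quad\text{and}\quad2\mu\|\Delta'(u)h\|^2-8\varepsilon\lambda\|h\|^2\ge\tfrac\mu2\|h\|^2,$$

respectively. By Lemma 2.1, the constraint function is now convex and the objective is strongly convex. ☐

Finally, we pass from local to global coordinates. The first half of the proof adapts the flow construction used for smooth functions; see, for example, [3].

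**Theorem 3.3.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be weakly convex and coercive. Suppose that $\varphi$ is strongly convex in a chart at a local minimizer $x$, as is the case in Theorem 2.1 with $A=\mathbb R^n$ and in Theorem 3.1. The following statements are equivalent:*

1.) *$x$ is the only stationary point of $\varphi$.*

2.) *There is a $C^{1,1}$ diffeomorphism $\Phi$ from an open ball onto $\mathbb R^n$ such that $\varphi\circ\Phi$ is convex.*

*Proof.* Under 2.), the stationary points correspond to the minimizers of $\varphi\circ\Phi$. These form a convex set, in which $\Phi^{-1}(x)$ is isolated. This gives 1.).

Assume 1.). Let the given chart $\Phi_0$ be defined near $\operatorname{cl}B(0,4r)$. Strong convexity gives

$$\langle v,\Phi_0'(u)u\rangle>0\quad\text{for }u\ne0,\ v\in\partial\varphi(\Phi_0(u)).$$

Using a cutoff function, replace $\Phi_0$ outside $B(0,r)$ by a $C^1$-close approximation which is $C^\infty$ for $\|u\|>2r$. By compactness, the new map $\Phi_1$ is still an embedding and satisfies the same inequality. Put $D:=\Phi_1(\operatorname{cl}B(0,3r))$.

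Near each $w\ne x$, separation gives a constant vector which has positive inner product with all subgradients. Patch these vectors and the field $\Phi_1(u)\mapsto\Phi_1'(u)u$ by a partition of unity, without changing the latter on $D$. After multiplication by a positive smooth function equal to $1$ on $D$, the resulting field is bounded. Let $\vartheta_t$ be its flow.

On compact sets not containing $x$, the function $\varphi$ increases along the flow at a rate bounded away from $0$. By coercivity, every backward orbit enters $D$, where the flow is conjugate to $u\mapsto e^tu$. Thus every orbit other than $\{x\}$ crosses the boundary of $D$ exactly once, and transversally. Consequently,

$$\Psi(0):=x,\qquad\Psi(e^tu):=\vartheta_t(\Phi_1(u))\quad(\|u\|=3r,\ t\in\mathbb R)$$

defines a $C^{1,1}$ diffeomorphism of $\mathbb R^n$, which equals $\Phi_1$ on $B(0,3r)$ and is $C^\infty$ for $\|u\|>2r$. The function $F:=\varphi\circ\Psi$ is weakly convex and convex on $B(0,r)$, and $b:=\langle v,w\rangle/\|w\|>0$ for all $w\ne0$ and $v\in\partial F(w)$.

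Put $r_0:=r/2$. There is a continuous function $\gamma\ge1$ on $[r_0,\infty)$ with the following property. Whenever $\|w\|=R\ge r_0$ and $v\in\partial F(w)$, we have $\|v\|^2\le\gamma(R)b^2$, and $F+\rho\|\cdot\|^2$ is convex near $w$ for some $0\le\rho\le\gamma(R)b$. For $R<r$ we take $\rho=0$. Choose a smooth function $\eta\geq 0$, vanishing on $[0,r_0]$, with

$$\eta'\ge(2/r_0+4)\gamma\eta\ \text{ for }R>r_0,\qquad r_0\eta\ge R+4\gamma R^2\ \text{ for }R\ge r. \tag{3.4}$$

One may take $\eta(R)=\exp(P(R)-1/(R-r_0))$ for $R>r_0$, with $P$ and $P'$ sufficiently large.

Solve $R'(s)=1+\eta(R(s))$, $R(0)=0$. Since $\eta$ grows at least exponentially, $R$ blows up in finite time. Put $q(s):=R(s)/s$ and $T(u):=q(\|u\|)u$. Then $T$ is a smooth diffeomorphism from a ball onto $\mathbb R^n$, and it is the identity on $B(0,r_0)$.

For $s=\|u\|\ge r_0$, we have $0\le q'=(sR'-R)/s^2\le\eta/r_0$. Write $h=\alpha u/s+\xi$ with $\xi\perp u$, and let $v\in\partial F(T(u))$. Then $\|T'(u)h\|^2=R'^2\alpha^2+q^2\|\xi\|^2$ and

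$$\langle v,T''(u)(h,h)\rangle=bR''\alpha^2+bq'\|\xi\|^2+2q'\alpha\langle v,\xi\rangle\ge b(R''-2\gamma q')\alpha^2+\tfrac12bq'\|\xi\|^2 .$$

By (3.4), $R''=R'\eta'\ge2\gamma q'+4\gamma\eta R'$. Where $R\ge r$, (3.4) also gives $2\eta\ge R'$ and $q'\ge4\gamma q^2$. In all cases, therefore,

$$\langle v,T''(u)(h,h)\rangle\ge2\rho\|T'(u)h\|^2 .$$

By (2.1) and Lemma 2.1, $F\circ T$ is convex. Take $\Phi:=\Psi\circ T$. ☐

## 4. Convex scalarizations in vector optimization

We return to problem (1.1), where $K$ is a closed, convex and pointed cone in a normed space $Y$. Recall that $z\in S\subseteq Y$ is a **strictly efficient point** of $S$ if for each $\varepsilon>0$ there is $\delta>0$ such that

$$(S-z)\cap(B(0,\delta)-K)\subseteq B(0,\varepsilon).$$

**Corollary 4.1.** *Let $f:\mathbb R^n\to Y$ be $C^{1,1}$, let $A$ be convex and $x\in A$, and put $\varphi:=d_{-K}(f(\cdot)-f(x))$. If*

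$$\mathbb R^n=K^*\circ f'(x)+N(A,x), \tag{4.1}$$

*then $(\varphi,A)$ is strongly convex in a chart at $x$.*

*Proof.* By [9, Proposition 3.1], (4.1) is equivalent to $\varphi$ having a sharp minimum on $A$ at $x$. Apply Theorem 2.1. ☐

Scalarization is needed here. For $f(w)=(w-w^2,-w-w^2)$, $K=\mathbb R^2_+$ and $A=\mathbb R$, condition (4.1) holds at $0$. But the sum of the two objectives has a strict maximum there, so no chart makes both of them convex.

Now let $Y=\mathbb R^m$ and $e\in\operatorname{int}K$. The Gerstewitz function $g(y):=\inf\{t\mid y\in te-K\}$ is finite, sublinear and $K$-monotone, and it satisfies $g(y+te)=g(y)+t$; see [8].

**Corollary 4.2.** *Let $K\subseteq\mathbb R^m$ be semialgebraic with $e\in\operatorname{int}K$, let $f:U\to\mathbb R^m$ be semialgebraic and $C^{1,1}$, let $A$ be as in (3.2), and fix $\bar y\in\mathbb R^m$. Put*

$$f_v:=f-\langle v,\cdot\rangle e,\qquad s_v:=g(f_v(\cdot)-\bar y).$$

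*For almost every $v$, each qualified local minimizer $x$ of $s_v$ on $A$ has the following properties:*

1.) *$(s_v,A)$ is strongly convex in a chart at $x$.*

2.) *$f_v(x)$ is a strictly efficient point of $f_v(A\cap B(x,r))$ for some $r>0$.*

*Proof.* Since $s_v=s_0-\langle v,\cdot\rangle$, statement 1.) follows from Theorem 3.2. It gives $r,b>0$ with $s_v(w)-s_v(x)\ge b\|w-x\|^2$ for $w\in A\cap B(x,r)$. Let $L$ be a Lipschitz constant of $g$. If such a point $w$ satisfies $f_v(w)-f_v(x)\in B(0,\delta)-K$, then monotonicity yields $b\|w-x\|^2\le L\delta$. Statement 2.) now follows from the continuity of $f_v$. ☐

## 5. The conclusion

For convex composite functions on $\mathbb R^n$ with continuous outer function and $C^{1,1}$ inner map, the first-order condition (1.2) certifies that the problem is locally convex in $C^{1,1}$ coordinates. For semialgebraic data and almost every linear perturbation, the same holds at every qualified local minimum. Examples show that the coordinates cannot in general be $C^2$ and that genericity cannot be dropped. Whether the exponential rescaling in Theorem 2.2 can be avoided in infinite-dimensional Hilbert spaces is not decided here.
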